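# The Abel–Ruffini Threshold for the Natarajan Dimension, by Descent to the Quintic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) proved that the automorphisms of a Galois extension with group $S_n$ form a hypothesis class whose Natarajan and DS dimensions agree exactly when $n\le4$. The proof of the gap quotes the Cameron–Cara classification of the largest independent sets of $S_n$, and then eliminates the trees in that classification by orthogonality relations. We give a simpler proof of the full theorem. A count of cosets shows that a counterexample in degree $n\ge6$ restricts to one in degree $n-1$, and that a counterexample in degree $5$ needs three disjoint pairs among five points. We quote two results: Whiston's theorem, which the statement already requires for the value of the DS dimension, and Maróti's general bound on the order of a primitive group.

## 1 Introduction

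Why should a learning dimension notice that an equation has degree five? Both the Natarajan and the DS dimension count points whose labels can be changed one at a time. The Natarajan dimension also asks that the changes can be combined. For the Galois group of the general equation, Li (2026) found that this extra demand first costs something in degree five. This note traces the cost, in every degree, to the inequality $3\cdot2>5$.

**Learning an automorphism.** Let $L/F$ be a finite Galois extension with group $\Gamma$. A learner sees examples $(x,\sigma x)$ for an unknown $\sigma\in\Gamma$. A Natarajan-shattered set then corresponds to a *coset cube*: subgroups $V_i$ with cosets $k_iV_i\ne V_i$ such that every choice of $V_i$ or $k_iV_i$, one for each $i$, has a common element. For $\Gamma=S_n$ the DS dimension is $n-1$, so the task is to exclude cubes with $n-1$ members.

**The descent principle.** Intersecting a cube with one of its own subgroups $V_j$ leaves a cube in $V_j$ with one member fewer. We therefore need not describe the whole cube. It is enough to find a single $V_j$ that embeds in $S_{n-1}$, and to settle $n=5$.

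### 1.1 Our results

**1. Two lemmas on arbitrary finite groups (Lemmas 3.1 and 3.2).** To each coordinate of a cube we attach an index $m_i\ge2$. The first lemma says that a subgroup can lose a set of coordinates only if its index is at least the product of their $m_i$. The second says that, in a generating cube, $m_i=2$ forces $V_i$ to have index two. In $S_n$ this can happen only once, so losing $s$ coordinates requires index at least $2\cdot3^{s-1}$.

**2. The threshold (Theorem 4.2).** This inequality produces the subgroup needed for the descent. We obtain all three parts of Li's Theorem 7.3, including the strong form in which only patterns of weight at most two are required. The theorem is Li's; our contribution is the proof.

**3. Solvable groups and $A_5$ (Proposition 4.1 and Corollary 4.3).** To be self-contained, we include a condensed form of Li's argument that solvable groups have no gap. Lemma 3.2 also replaces Li's case analysis for $A_5$ by a few lines.

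### 1.2 Related work

**Multiclass learnability.** The two dimensions are due to Natarajan (1989) and to Daniely and Shalev-Shwartz (2014), and Brukhim et al. (2022) separated them. From Li (2026) we take coset cubes, their translation into learning dimensions, and the independence of the unit cells. Restriction to a subgroup of the cube and the count of disjoint pairs both occur in Li's treatment of $A_5$ and $S_5$. We reprove what we use.

**The earlier proof.** The only previous proof we know of is Li's. Besides Whiston (2000), it needs the exact list of independent sets of size $n-1$ in $S_n$, due to Cameron and Cara (2002). That list comes from sharpening the case analysis inside Whiston's proof (see also Nguyen, 2017), with a separate computation for $n=5,6$. Li then applies an orthogonality lemma, a lemma on overgroups of Young subgroups, and an analysis of trees.

We use none of these steps. In their place we quote an order bound of Maróti (2002), which says nothing about generating sets or cosets. Like Whiston's theorem, it depends on the classification of finite simple groups, so our proof is not classification-free.

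**Permutation groups.** Sorting subgroups into intransitive, imprimitive and primitive ones, and disposing of the last by their order, is standard; see Whiston (2000) and Cameron et al. (2016). Lemma 2.1 is Whiston's. Lemma 3.1 is a variant of it for subgroups that need not be normal, in the setting of subgroups in general position (Detomi and Lucchini, 2015).

**Organization.** Section 2 fixes notation, Section 3 states the two lemmas, Section 4 treats the threshold, and Section 5 lists open problems. Appendix A states the two quoted results. Appendices B–D contain the proofs.

## 2 Preliminaries

### 2.1 Multiclass learning

Let $\mathcal H$ be a class of functions on $X$. A sequence $x_1,\dots,x_t$ in $X$ is *Natarajan-shattered* if there are functions $f_0,f_1$, differing at every $x_i$, such that each pattern $\varepsilon\in\{0,1\}^t$ has some $h\in\mathcal H$ with $h(x_i)=f_{\varepsilon_i}(x_i)$ for all $i$.

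The sequence is *DS-shattered* if the words $(h(x_1),\dots,h(x_t))$ include a *pseudo-cube*. This is a finite nonempty set in which every word has, for every $i$, a neighbor differing from it in coordinate $i$ alone. The largest lengths of such sequences are $\mathrm{Nat}(\mathcal H)$ and $\mathrm{DS}(\mathcal H)$.

For a finite Galois extension $L/F$ with group $\Gamma$ and $X\subseteq L$, put $\mathcal H_{\Gamma,X}=\{\sigma|_X:\sigma\in\Gamma\}$. Call $X$ *rich* if every subgroup of $\Gamma$ is the stabilizer of a point of $X$. The field $L$ is rich, since a subgroup is the stabilizer of a primitive element of its fixed field.

### 2.2 Independent sets and coset cubes

All groups are finite, and $[t]=\{1,\dots,t\}$. A subset of a group $G$ is *independent* if none of its elements lies in the subgroup generated by the rest. Write $\mu(G)$ for the largest size of such a subset; it cannot increase on passing to a subgroup. We often use the following immediate test, for elements $u_j$ and subgroups $U_i$:

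$$\text{if } u_j\in U_i\iff j\ne i,\text{ then the } u_j\text{ are distinct and independent.}\tag{2.1}$$

**Lemma 2.1 (Whiston).** If $M\trianglelefteq G$, then $\mu(G)\le\mu(M)+\mu(G/M)$.

Consider a family $(V_i,k_i)_{i\le t}$ with $V_i\le G$ and $k_i\in G\setminus V_i$. Its *cells* are the sets
$$C_\varepsilon=\bigcap_i k_i^{\varepsilon_i}V_i,\qquad\varepsilon\in\{0,1\}^t.$$
The family is a *coset cube* if all cells are nonempty. It is *2-full* if $C_\varepsilon\neq\emptyset$ whenever $\varepsilon$ has at most two ones. Both properties pass to subfamilies. Let $N(G)$ be the largest size of a coset cube in $G$.

Given a 2-full family, we always fix elements $g_i\in C_{e_i}$, where $e_i$ is the $i$-th unit pattern. Then $g_iV_i=k_iV_i$, and $g_j\in V_i$ exactly when $j\ne i$. So the $g_i$ are independent by (2.1), and $N(G)\le\mu(G)$.

**Lemma 2.2 (Li's dictionary).** If $X$ is rich, then $\mathrm{Nat}(\mathcal H_{\Gamma,X})=N(\Gamma)$ and $\mathrm{DS}(\mathcal H_{\Gamma,X})=\mu(\Gamma)$.

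## 3 Coordinates and indices

For subgroups $V_1,\dots,V_t$ of $G$ and $T\subseteq[t]$, put
$$G_T=\bigcap_{i\notin T}V_i,\qquad B=G_\emptyset,\qquad W_i=G_{\{i\}},\qquad m_i=[W_i:B],$$
with $G_{[t]}=G$. If $V_i$ is the stabilizer of a point $x_i$ for each $i$, then $m_i$ counts the labels still possible at $x_i$ once all the other labels are known.

**Lemma 3.1 (Exchange).** Let $U\subseteq[t]$ and $K\le G_U$. There is $T\subseteq U$ with
$$|T|\ge|U|-\mu(K)\qquad\text{and}\qquad\prod_{i\in T}m_i\le[G_U:K].$$

**Lemma 3.2 (Binary coordinates).** Let $(V_i,k_i)_{i\le t}$ be 2-full, and suppose that $g_1,\dots,g_t$ generate $G$. Then every $m_i\ge2$, and $m_i=2$ implies $[G:V_i]=2$.

The proofs are in Appendix C.

**Idea of the proofs.** For the first lemma, free as many coordinates as possible while $K$ still moves no point. Freeing any further coordinate yields an element of $K$ that moves it, and these elements are independent. For the second, the cells of weight two show that every generator preserves the pair of labels of a binary coordinate.

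**Takeaway.** A subgroup of small index retains most of the independence of a cube, and all the more so when $G$ has few subgroups of index two.

## 4 Solvability and the threshold

**Proposition 4.1 (Li, 2026, Theorem 7.2(a)).** If $G$ is solvable, then $N(G)=\mu(G)$.

**Theorem 4.2 (The Abel–Ruffini threshold; Li, 2026, Theorem 7.3).**

- **(a)** For $n\ge5$, the group $S_n$ has no 2-full family with $n-1$ members. In particular $N(S_n)\le n-2$.
- **(b)** $N(S_n)\ge\lfloor3n/4\rfloor$ for all $n$, and $N(S_n)=n-2$ for $5\le n\le8$.
- **(c)** Let $L/F$ be a Galois extension with group $\Gamma\cong S_n$, let $X\subseteq L$ be rich (finite or not), and put $\mathcal H=\mathcal H_{\Gamma,X}$. Then $\mathrm{Nat}(\mathcal H)=\mathrm{DS}(\mathcal H)$ if and only if $n\le4$. For $n\ge5$, $\mathrm{Nat}(\mathcal H)\le n-2<n-1=\mathrm{DS}(\mathcal H)$.

**Corollary 4.3 (Li, 2026, Theorem 7.2(b)).** $N(A_5)=2$ and $\mu(A_5)=3$.

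The proofs are in Appendix D.

**Idea of the proof.** Take $n-1$ coordinates in $S_n$. All but one have $m_i\ge3$. If some $V_j$ preserves a partition, we can impose parity conditions on the parts. Each condition lowers the bound on $\mu$ by one and at most doubles the index, whereas Lemma 3.1 requires the index to triple. A primitive $V_j$ is too small, apart from low-degree exceptions. What remains is a $V_j$ inside a copy of $S_{n-1}$, and we descend.

**Why it is true: the quartic.** In $S_4$, take $A_4$ and the stabilizers of the points $1$ and $2$. A permutation may send $1$ to $1$ or $3$, send $2$ to $2$ or $4$, and have either sign. This is a cube with three members, and its indices $m_i$ are $2,3,3$. The same design in $S_5$ would need three disjoint pairs of points.

**Takeaway.** The gap in every degree $n\ge5$ is inherited from the quintic.

## 5 Discussion and open problems

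**1. Removing the classification.** For large $n$, the estimate we take from Maróti already follows from the elementary bounds of Babai (1981, 1982). Can Theorem 4.2(a) be proved in all degrees without the classification of finite simple groups?

**2. The exact value.** Li asks whether $N(S_n)=\lfloor3n/4\rfloor$ for all $n$. Our argument does not decide this, because a family with fewer than $n-1$ members need not generate $S_n$.

**AI disclosure.** This note was written by an AI model.

## A External results used in the proofs

**Fact A.1 (Whiston, 2000, Theorem 1).** If $S\subseteq S_n$ is independent, then $|S|\le n-1$, and equality implies $\langle S\rangle=S_n$.

The adjacent transpositions are independent. Hence $\mu(S_a)=a-1$ for $a\ge1$, and $\mu(A_a)\le a-2$ for $a\ge2$.

**Fact A.2 (Maróti, 2002, Corollary 1.4).** A primitive subgroup of $S_n$ that does not contain $A_n$ has order at most $2^{n-1}$, unless it is one of 24 listed groups of degree at most 24.

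Schröder (2023, Table 1) reproduces the list with orders. Exactly seven of its groups have order at least $2\cdot3^{n-3}$:

| group | AGL(1,5) | PSL(2,5) | PGL(2,5) | PSL(3,2) | AGL(3,2) | PΓL(2,8) | $M_{12}$ |
|---|---|---|---|---|---|---|---|
| degree $n$ | 5 | 6 | 6 | 7 | 8 | 9 | 12 |
| order | 20 | 60 | 120 | 168 | 1344 | 1512 | 95040 |

Only AGL(1,5) and PGL(2,5) among them have a subgroup of index two, so the other five lie in $A_n$. Since $2\cdot3^{n-3}>2^{n-1}$ for $n\ge5$, we obtain the form that we use:

> **(P)** Let $n\ge5$, and let $V\ne S_n$ be a primitive subgroup containing an odd permutation. If $|V|\ge2\cdot3^{n-3}$, then either $n=5$ and $V\cong C_5\rtimes C_4$, or $n=6$ and $V\cong\mathrm{PGL}(2,5)\cong S_5$.

## B Proofs for Section 2: preliminaries

*Proof of Lemma 2.1.* Let $S\subseteq G$ be independent, and take $T\subseteq S$ minimal with $\langle T\rangle M=\langle S\rangle M$. The images of the elements of $T$ are distinct and independent, so $|T|\le\mu(G/M)$. For $s\in S\setminus T$, choose $h_s\in\langle T\rangle$ with $sh_s\in M$. Test (2.1), with the subgroups $\langle S\setminus\{s\}\rangle$, applies to the elements $sh_s$. So $|S\setminus T|\le\mu(M)$. ∎

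*Proof of Lemma 2.2.* Let points $x_i$ have stabilizers $V_i$. If they are Natarajan-shattered, compose the witnesses with the inverse of an automorphism realizing the zero pattern. They then take the form $f_0(x_i)=x_i$ and $f_1(x_i)=k_ix_i$ with $k_i\notin V_i$. For witnesses of this form, the automorphisms realizing $\varepsilon$ are exactly the elements of $C_\varepsilon$, so we have a cube. Conversely, the subgroups of a cube are distinct, so they are the stabilizers of distinct points of $X$, which the same witnesses shatter.

Suppose the $x_i$ are DS-shattered. If $\sigma$ and $\sigma'$ give neighboring words in coordinate $j$, then $u_j=\sigma^{-1}\sigma'$ lies in $V_i$ exactly when $i\ne j$. So the $u_j$ are independent. Conversely, given independent $u_1,\dots,u_t$, choose $x_i\in X$ with stabilizer $\langle u_j:j\ne i\rangle$. For every $\sigma$, the words of $\sigma$ and $\sigma u_i$ differ in coordinate $i$ alone. So the set of all words is a pseudo-cube. ∎

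## C Proofs for Section 3: coordinates and indices

*Proof of Lemma 3.1.* Take $T\subseteq U$ maximal with $K\cap G_T\le B$; the empty set has this property. For each $j\in U\setminus T$, maximality gives $u_j\in(K\cap G_{T\cup\{j\}})\setminus B$. This element lies in $V_i$ for every other $i\in U\setminus T$. It does not lie in $V_j$, for then it would lie in $K\cap G_T\le B$. By (2.1), $|U\setminus T|\le\mu(K)$.

For $R\subseteq[t]$ and $i\notin R$, we have $W_i\le G_{R\cup\{i\}}$ and $W_i\cap G_R=B$. Hence
$$[G_{R\cup\{i\}}:G_R]\ge m_i.\tag{C.1}$$
Adding the elements of $T$ one at a time gives
$$\prod_{i\in T}m_i\le[G_T:B]\le[G_T:K\cap G_T]\le[G_U:K].\qquad∎$$

*Proof of Lemma 3.2.* Let $O$ be the $W_i$-orbit of the coset $V_i$ in $G/V_i$. It has $m_i$ elements, among them $V_i$ and $g_iV_i=k_iV_i$. So $m_i\ge2$.

Suppose $O=\{V_i,k_iV_i\}$. The element $g_i\in W_i$ preserves $O$. For $j\ne i$, take $h\in C_{e_i+e_j}$. The elements $g_j$ and $h$ lie in the same left coset of $V_l$ for every $l\ne i$, so $w=g_j^{-1}h\in W_i$. Thus $g_jO$ contains $g_jV_i=V_i$ and $g_jwV_i=hV_i=k_iV_i$, which gives $g_jO=O$. All the generators preserve $O$, so $O=G/V_i$. ∎

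## D Proofs for Section 4: solvability and the threshold

### D.1 The descent

*Proof of Theorem 4.2(a).* Suppose the statement fails. Let $n\ge5$ be least such that $S_n$ has a 2-full family $(V_i,k_i)_{i\le n-1}$.

By Fact A.1 the $g_i$ generate $S_n$. Any two of the $V_i$ contain all the $g_i$ between them, so no two lie in a common proper subgroup. In particular, we may number them so that $V_1,\dots,V_{n-2}\not\le A_n$.

The only subgroup of index two in $S_n$ is $A_n$. So Lemma 3.2 gives $m_1,\dots,m_{n-2}\ge3$ and $m_{n-1}\ge2$. By Lemma 3.1, if $H$ is the intersection of $r$ of the $V_i$, $K\le H$ and $s\ge1$, then
$$\mu(K)\le n-1-r-s\quad\Longrightarrow\quad[H:K]\ge2\cdot3^{s-1}.\tag{D.1}$$
The bounds on $\mu(K)$ below come from Lemma 2.1 and Fact A.1. A *bisection* is an unordered partition of $[n]$ into two parts of equal size.

**Step 1.** *Each $V\in\{V_1,\dots,V_{n-2}\}$ fixes a point or preserves a bisection, unless $n=6$ and $V\cong S_5$.*

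If $V$ does neither, one of three cases holds. In each we apply (D.1) with $H=V$ and $r=1$.

- *$V$ is intransitive.* Then $V\le S_a\times S_{n-a}$ with $2\le a\le n-2$. The subgroup $K=V\cap(A_a\times A_{n-a})$ has index at most $4$, and $\mu(K)\le n-4$. Taking $s=2$ gives $4\ge6$, a contradiction.
- *$V$ is transitive and imprimitive.* Then $V\le S_a\wr S_b$ with $ab=n$, $a\ge2$ and $b\ge3$. The subgroup $K=V\cap(A_a\wr A_b)$ has index at most $2^{b+1}$, and $\mu(K)\le b(a-2)+(b-2)=n-2-b$. Taking $s=b$ gives $2^b\ge3^{b-1}$, which is false for $b\ge3$.
- *$V$ is primitive.* Taking $K=1$ and $s=n-2$ gives $|V|\ge2\cdot3^{n-3}$, so (P) applies. For $n=5$, the group $V$ contains three of the independent elements $g_i$, whereas $\mu(C_5\rtimes C_4)\le\mu(C_5)+\mu(C_4)=2$. So $n=6$ and $V\cong S_5$.

**Step 2.** *$V_1$ and $V_2$ do not both preserve bisections.*

Suppose they preserve $\{P,P^c\}$ and $\{Q,Q^c\}$. These bisections differ, since $V_1$ and $V_2$ generate $S_n$. Put
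$$p=|P\cap Q|=|P^c\cap Q^c|,\qquad q=|P\cap Q^c|=|P^c\cap Q|.$$
Then $p,q\ge1$ and $p+q=n/2\ge3$. Exchanging $Q$ and $Q^c$ if necessary, we may assume $p\ge2$.

Let $K$ consist of the elements of $H=V_1\cap V_2$ that preserve $P$ and $Q$ and act evenly on each of $P\cap Q$ and $P^c\cap Q^c$. These four conditions give $[H:K]\le16$. Also $K\le A_p^2\times S_q^2$, so $\mu(K)\le n-6$. Now (D.1) with $r=2$ and $s=3$ gives $16\ge18$, a contradiction.

**Step 3.** *The case $n\ge6$.*

By Steps 1 and 2, some $V_j$ is isomorphic to a subgroup of $S_{n-1}$. The $n-2$ pairs $(V_i\cap V_j,\,g_i)$ with $i\ne j$ form a family in $V_j$. Since $g_i(V_i\cap V_j)=k_iV_i\cap V_j$, its cells are the original cells with $\varepsilon_j=0$. So it is 2-full, contrary to the minimality of $n$.

**Step 4.** *The case $n=5$.*

There are no bisections, so by Step 1 each $V_i$ with $i\le3$ fixes a point $p_i$. Every generator other than $g_i$ fixes $p_i$, and the generated group is transitive, so $q_i=g_ip_i\ne p_i$. For distinct $i,j\le3$ we have $p_i\ne p_j$, because $g_i$ fixes $p_j$.

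Elements of the cells with patterns $0,e_i,e_j,e_i+e_j$ send $(p_i,p_j)$ to all four pairs in $\{p_i,q_i\}\times\{p_j,q_j\}$. Permutations are injective, so the three sets $\{p_i,q_i\}$ are disjoint. They contain six points, and only five exist. ∎

*Remark.* With the inputs of Li's proof, the descent is shorter still. By Cameron and Cara, after an automorphism when $n=6$, the $g_i$ consist of an edge transposition $\rho$ of a tree on $[n]$ and one of $\tau,\rho\tau,\tau\rho$ for each other edge $\tau$. Choose a leaf edge $\tau\ne\rho$. The $n-2$ generators not associated with $\tau$ fix the leaf, so by Fact A.1 they generate its stabilizer, a maximal subgroup. Thus some $V_j\cong S_{n-1}$, and Step 3 applies directly for $n\ge6$. Steps 1 and 2 are what make that classification unnecessary.

### D.2 Solvable groups and the remaining statements

*Proof of Proposition 4.1.* The argument merges Li's lifting of cubes with the induction behind the theorem of Lucchini (2013). We know that $N(G)\le\mu(G)$. We show by induction on $|G|$ that every independent $S\subseteq G$ has $|S|\le N(G)$. A cube in a subgroup is a cube in $G$, so we may assume $G=\langle S\rangle\ne1$.

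Let $M$ be a minimal normal subgroup, which is abelian. Take $T\subseteq S$ minimal such that $Q=\langle T\rangle$ satisfies $QM=G$. The images of the elements of $T$ are distinct and independent, so by induction $G/M$ has a cube with $|T|$ members. Its preimage is a cube in $G$ whose cells are unions of cosets of $M$. If $T=S$, we are done.

Otherwise take $s\in S\setminus T$. The group $\langle Q,s\rangle\cap M$ is nontrivial, since $s\in QM\setminus Q$. It is normalized by $Q$ and by $M$, so it equals $M$. Hence $\langle Q,s\rangle=G$, and independence gives $S=T\cup\{s\}$. Both $Q$ and $sQ$ meet every coset of $M$, so adding the pair $(Q,s)$ gives a cube with $|S|$ members. ∎

*Proof of Theorem 4.2(b) and (c).* Cut $[n]$ into $\lceil n/4\rceil$ intervals of at most four points. The adjacent transpositions inside these intervals are independent and generate a solvable group. There are $n-\lceil n/4\rceil=\lfloor3n/4\rfloor$ of them, so $N(S_n)\ge\lfloor3n/4\rfloor$ by Proposition 4.1. For $5\le n\le8$ this number is $n-2$, and (a) gives (b).

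By Lemma 2.2 and Fact A.1, $\mathrm{Nat}(\mathcal H)=N(S_n)$ and $\mathrm{DS}(\mathcal H)=n-1$. For $n\le4$ these agree by Proposition 4.1, since $S_n$ is solvable. For $n\ge5$, apply (a). ∎

*Proof of Corollary 4.3.* The cycles $(1\,2\,3),(1\,2\,4),(1\,2\,5)$ are independent, so $\mu(A_5)=3$ by Fact A.1. A Klein four-subgroup gives $N(A_5)\ge2$.

Suppose that $A_5$ has a cube with three members. A proper subgroup of $A_5$ has order in $\{1,2,3,4,5,6,10\}$ or is a point stabilizer $A_4$, and in each case has $\mu\le2$. So $g_1,g_2,g_3$ generate $A_5$. This group has no subgroup of index two, so Lemma 3.2 gives $m_i\ge3$ for all $i$. By (C.1), each $|V_i|$ is a product of two integers that are at least $3$. Hence each $V_i$ is a point stabilizer, and Step 4 gives a contradiction. ∎
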